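# Termination and complexity of the memory gradient method with a bracket-free Goldstein line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memory gradient method of Shi and Shen computes its Goldstein steps without a bracket: a step that is too long is multiplied by η₁, and a step that is too short is divided by η₂. We prove that, in exact arithmetic, this loop stops for every continuously differentiable function bounded below if and only if log η₁/log η₂ is irrational. The same holds for the Wolfe and strong Wolfe rules. For the Goldstein rule we then determine the worst-case number of function evaluations needed to reach gradient norm ε, over nonconvex functions in arbitrary dimension with given bounds on the gradient's Lipschitz constant and the initial gap. If τ is the irrationality exponent of log η₁/log η₂, the complexity exponent is exactly τ+1 for steepest descent and max{τ+1, 2τ−2} for the memory gradient method. It is therefore at least 3, although O(ε⁻²) iterations suffice.

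*Keywords:* Unconstrained optimization; Memory gradient method; Line search; Evaluation complexity; Continued fractions

## 1. Introduction

Consider the problem of minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{1}$$

along descent directions $d_k$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The Goldstein rule [2] asks for a step with

$$\mu_2\alpha_kg_k^Td_k\le f(x_k+\alpha_kd_k)-f_k\le\mu_1\alpha_kg_k^Td_k,\qquad 0<\mu_1<\mu_2<1. \tag{2}$$

Goldstein and Wolfe [3] steps are usually computed by maintaining a bracket that contains acceptable steps [4,5]. This approach is well understood. Neumaier and Kimiaei [5] prove the standard complexity bounds for a bracketing search of Goldstein type. The order $\epsilon^{-2}$ for reaching $\|g_k\|\le\epsilon$ is sharp for steepest descent with Goldstein steps [6].

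Shi and Shen [1] proved global convergence of a memory gradient method with rule (2). In Section 6 of their paper they solve (2) by a simpler procedure, which remembers only the current trial step and contracts or expands it by a fixed factor. They state without proof that it is finite, and they use $\eta_1=0.75$, $\eta_2=0.25$. The backtracking routine of libLBFGS [7] applies the same loop to the Wolfe rules, with multipliers $0.5$ and $2.1$ and with caps on the number and size of the trial steps.

The bracketing argument does not apply to this loop, because a trial step may leave an interval already known to contain a solution. Does the loop stop, and what does it cost?

We show that both answers are arithmetical. Termination for all $C^1$ functions bounded below is equivalent to the irrationality of $\log\eta_1/\log\eta_2$. For Lipschitz gradients and the Goldstein rule, we bound the total number of function evaluations by an explicit expression in continued fraction denominators. If the irrationality exponent $\tau$ is finite and the dimension is unrestricted, the bound is attained up to a constant factor and a constant rescaling of $\epsilon$. The resulting exponents show that memory increases the complexity exponent exactly when $3<\tau<\infty$.

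We know of no earlier termination proof or cost bound for this loop. The closest work is in dynamics. On a logarithmic scale the loop is a piecewise translation with two translation lengths, and such a map projects to a circle rotation; see Boshernitzan and Kornfeld [8] and Volk [9], who credits the projection to Adler et al. For convex $f$ there are only two pieces, and termination reduces to the density of an irrational rotation. For nonconvex $f$, short and long steps may alternate many times. A trial step can then have the same projection as an acceptable step without being acceptable, so a different argument is needed. Arithmetical conditions also occur in pattern search [10], where the step factors are required to be rationally related.

Section 2 states the algorithm and the assumptions. Section 3 treats termination. The upper and lower complexity bounds are proved in Sections 4 and 5, and Section 6 applies the results to the parameters of [1].

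## 2. The algorithm

Fix a point $x$ and a descent direction $d$, and put

$$\phi(\alpha)=f(x+\alpha d)-f(x),\qquad \nu=-\phi'(0)>0.$$

A step $\alpha>0$ is *long* if $\phi(\alpha)>-\mu_1\nu\alpha$. The three rules are then as follows.

- Under the Goldstein rule, $\alpha$ is *short* if $\phi(\alpha)<-\mu_2\nu\alpha$.
- Under the Wolfe rule, $\alpha$ is short if it is not long and $\phi'(\alpha)<-\mu_2\nu$.
- The strong Wolfe rule has the same short steps as the Wolfe rule, and also calls $\alpha$ long if $\phi'(\alpha)>\mu_2\nu$.

A step that is neither short nor long is *acceptable*.

**Procedure P.** Let $\eta_1,\eta_2\in(0,1)$ and $s>0$.

*Step 1.* Put $\alpha=s$.

*Step 2.* If $\alpha$ is acceptable, return it.

*Step 3.* Replace $\alpha$ by $\eta_1\alpha$ if it is long, and by $\alpha/\eta_2$ if it is short. Go to Step 2.

**Remark.** In our copy of [1], both parameters are declared and given values, but $\eta_2$ is printed in both updates. The literal reading is the special case $\eta_1=\eta_2$.

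**Algorithm A** [1]. Fix $\rho\in(0,1)$ and an integer $m\ge1$. Perform (1), with $\alpha_k$ computed by Procedure P under the Goldstein rule. Take $d_k=-g_k$ if $k<m$ or $m=1$, and otherwise

$$d_k=-\Big(1-\sum_{i=1}^{m-1}|\beta_{k,i}|\Big)g_k-\sum_{i=1}^{m-1}\beta_{k,i}g_{k-i},\qquad 
\beta_{k,i}=\pm\frac{\rho}{m-1}\,\frac{\|g_k\|^2}{\|g_k\|^2+|g_k^Tg_{k-i}|}.$$

The sign is positive exactly when $g_k^Tg_{k-i}\ge0$. We have added the case $m=1$, which is steepest descent.

**Lemma 2.1** ([1, Lemmas 2.1 and 2.2]). *Let $\gamma_k=\max\{\|g_j\|^2:\max(0,k-m+1)\le j\le k\}$. Then*

$$\nu_k:=-g_k^Td_k\ge(1-\rho)\|g_k\|^2,\qquad \|d_k\|^2\le\gamma_k .$$

We work in exact arithmetic and use the following assumptions.

**(H1)** $f$ is continuously differentiable and bounded below.

**(H2)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.

Fix $L,\Delta>0$. Let $W(\epsilon)$ be the supremum, over all $n$, $f$ and $x_0$ satisfying (H2), of the number of trial steps made by Algorithm A before it reaches an iterate with $\|g_k\|\le\epsilon$. Each trial step costs one function evaluation. Positive constants $c,C$ may change from line to line. They depend only on $L$, $\Delta$ and the parameters of the algorithm.

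Put

$$\ell=\log\frac1{\eta_1\eta_2},\qquad \omega=\frac{\log(1/\eta_2)}{\ell}\in(0,1),$$

so that $1/\omega=1+\log\eta_1/\log\eta_2$. Write the $i$th trial step of a search as $se^{\ell t_i}$, and call the index $i$ short or long according to that step. Then $t_0=0$ and

$$t_{i+1}-t_i=\begin{cases}\omega,& i\text{ short},\\ \omega-1,& i\text{ long}.\end{cases} \tag{3}$$

In particular, $t_i\equiv i\omega\pmod1$.

For irrational $\omega$ we need some standard facts on continued fractions [11]. Let $p/q$ and $p'/q'$ be consecutive convergents of $\omega$ with $2\le q<q'$. Put $\zeta=q\omega-p$ and $\zeta'=q'\omega-p'$, and let $\langle\cdot\rangle$ denote distance to the nearest integer. Then

$$|\zeta'|<|\zeta|<\frac1{q'},\qquad |q'\zeta-q\zeta'|=1,\qquad \langle j\omega\rangle>\frac1{2q}\quad(0<j<q). \tag{4}$$

Let $\Psi(y)$ be the least convergent denominator greater than $y$. The irrationality exponent $\tau\in[2,\infty]$ of $\omega$, which is also that of $\log\eta_1/\log\eta_2$, satisfies

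$$\tau-1=\limsup_{y\to\infty}\frac{\log\Psi(y)}{\log y}. \tag{5}$$

If $\tau<\infty$, then

$$\langle j\omega\rangle\ge cj^{-\tau}\quad(j\ge1),\qquad q'\le Cq^\tau . \tag{6}$$

Finally, define

$$B(\epsilon)=\epsilon^{-4}\sup_{y\in Y(\epsilon)}\frac{\Psi(y)}{y^2},\qquad 
Y(\epsilon)=\begin{cases}\{\epsilon^{-1}\},&m=1,\\ [\epsilon^{-1},\epsilon^{-2}],&m\ge2.\end{cases} \tag{7}$$

Since $\Psi(y)>y$, we have $B(\epsilon)\ge\epsilon^{-3}$.

## 3. Finite termination

In this section Procedure P may use any of the three rules.

**Lemma 3.1.** *Under (H1), the numbers $t_i$ of a search are bounded. Moreover, there is $\delta>0$ such that no short index $i$ and long index $j$ satisfy $0<t_j-t_i<\delta$.*

**Proof.** All sufficiently small steps are short, and every short step satisfies $\mu_1\nu\alpha\le f(x)-\inf f$. Hence the trial steps remain in a compact interval $I\subset(0,\infty)$.

Under the Goldstein rule, the function $-\phi(\alpha)/(\nu\alpha)$ exceeds $\mu_2$ at short steps and is less than $\mu_1$ at long steps. Its uniform continuity on $I$ gives $\delta$.

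Under either Wolfe rule, uniform continuity of $\phi'$ gives $r>0$ such that $\phi'<-\mu_1\nu$ on $[\alpha,\alpha+r]\cap I$ for every short $\alpha\in I$. Since $\phi(\alpha)\le-\mu_1\nu\alpha$, no step in that interval is long. □

**Theorem 3.1.** *If (H1) holds and $\omega$ is irrational, then Procedure P stops after finitely many trial steps.*

**Proof.** Suppose that it does not. Choose integers $p$ and $q\ge1$ with $0<\zeta:=q\omega-p<\min\{\delta,1\}$, and put

$$D_i=t_{i+q}-t_i-\zeta .$$

By (3), $D_i$ is an integer and $|D_{i+1}-D_i|\le1$. A decrease occurs only if $i$ is short and $i+q$ is long. Lemma 3.1 excludes this when $D_i=0$.

Thus either $D_i\le-1$ for all $i$, or $D_i\ge0$ for all large $i$. In the first case $t_{i+q}\le t_i-(1-\zeta)$ for all $i$. In the second, $t_{i+q}\ge t_i+\zeta$ for all large $i$. Both contradict boundedness. □

The converse needs only convex functions of one variable.

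**Lemma 3.2.** *Let $a,A>0$, $0<b\le1$ and $\Lambda=4/(b^2A)$. Take*

$$f(x)=-ax+\tfrac\Lambda2\max\{x-aA,0\}^2,\qquad x_0=0,\quad d=a. \tag{8}$$

*Then $f$ is convex, $f'$ is $\Lambda$-Lipschitz, $f(0)-\inf f\le2a^2A$, and every acceptable step lies in $(A,(1+b)A)$.*

**Proof.** The minimum of $f$ is $-a^2A(1+b^2/8)$. For $\alpha\le A$ we have $\phi(\alpha)=-\nu\alpha$ and $\phi'(\alpha)=-\nu$, so $\alpha$ is short. For $\alpha\ge(1+b)A$ we have $\Lambda(\alpha-A)^2/(2\alpha)\ge2/(1+b)\ge1$. Hence $\phi(\alpha)\ge0$, and $\alpha$ is long. □

**Theorem 3.2.**

*(a) If $\omega$ is rational, Procedure P fails to stop on some function (8), and $W(\epsilon)=\infty$ for all small $\epsilon$.*

*(b) Let $\omega$ be irrational, let $q,q'$ be as in (4), and suppose $b:=e^{\ell/(2q)}-1\le1$. Every interval $[A_0,e^\ell A_0)$ with $A_0>0$ contains an $A$ for which Procedure P rejects more than $q'/2$ steps on (8). Consequently $W(\epsilon)\ge\frac12\Psi(c/\epsilon)$ for all small $\epsilon$.*

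**Proof.** (a) If $\omega=p/q$, all trial steps belong to $\{se^{\ell j/q}:j\in\mathbb Z\}$. Take $A$ in this set and $b\le1$ with $1+b\le e^{\ell/q}$. Then no trial step is acceptable. For large $A$ we have $\Lambda\le L$, and with $a=2\epsilon$, (H2) holds for small $\epsilon$.

(b) For $0\le i\le q'/2$ we have $t_i\equiv ip/q+i\zeta/q\pmod1$. The terms $i\zeta/q$ have one sign and modulus less than $1/(2q)$. These $t_i$ therefore avoid, modulo 1, an open arc of length $1/(2q)$. Choose $A$ so that $(A,(1+b)A)$ corresponds to this arc. This proves the first assertion.

For the second, take $a=2\epsilon$, $q\le c/\epsilon<q'$ and $A_0=4/(Lb^2)\le Cq^2$. Then (H2) holds if $c$ is small. □

## 4. An upper complexity bound

From now on the rule is Goldstein's and $\omega$ is irrational. We first make Theorem 3.1 quantitative. The double counting below is the one familiar from Problem 2 of the 1977 International Mathematical Olympiad.

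**Lemma 4.1.** *Let $2\le q\le y<q'$, with $q,q'$ as in (4). Let $t_0,\dots,t_N$ satisfy (3), and suppose $|t_i-t_j|\ge1/y$ whenever $i<N$ is short and $j<N$ is long. Put $w=\max\{t_0,t_N\}-\min_it_i$. Then*

$$N<(2w+4)q+q'.$$

**Proof.** We may assume $r:=N-q-q'\ge0$. Consider the integers

$$D_i=t_{i+q}-t_i-\zeta\quad(0\le i\le r+q'),\qquad D_i'=t_{i+q'}-t_i-\zeta'\quad(0\le i\le r+q).$$

Each sequence changes by at most one per step. Since $|\zeta|,|\zeta'|<1/y$, each stays at zero once it reaches zero.

We claim that $D_r\ne0$. Otherwise $D_i=0$ for $r\le i\le r+q'$, and therefore

$$D'_{r+q}-D'_r=D_{r+q'}-D_r=0.$$

Also, the identity

$$\sum_{i=r}^{r+q-1}(t_{i+q'}-t_i)=\sum_{i=r}^{r+q'-1}(t_{i+q}-t_i)$$

gives $\sum_{i=r}^{r+q-1}D'_i=q'\zeta-q\zeta'=\pm1$. If one term of this sum vanishes, then $D'_{r+q}=0$, hence $D'_r=0$, and all terms vanish. If none vanishes, they have a common sign and the sum has modulus at least $q\ge2$. Both cases are impossible, which proves the claim.

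It follows that $D_0,\dots,D_r$ are nonzero and have a common sign. Note that $|\zeta|<1/2$.

If they are negative, then $t_{i+q}\le t_i-\frac12$ for $i\le r$. Following the indices $0,q,2q,\dots$ gives $r/q<2w$.

If they are positive, then $D_i\ge0$ throughout. Sum $t_{i+q}-t_i$ over the indices $i\le N-q$ congruent to $N$ modulo $q$. More than $r/q-1$ of them satisfy $i\le r$, and each of these contributes at least $\frac12$. At most $q'$ remain, and each contributes more than $-1/q'$. Hence $w>\frac12(r/q-1)-1$.

In both cases $r<(2w+3)q$. □

Put $\chi_k=\sqrt{\gamma_k}/\|g_k\|\ge1$.

**Lemma 4.2.** *Under (H2), every trial step of iteration $k$ is at least $c\chi_k^{-2}$, and*

$$\sum_k\alpha_k\|g_k\|^2\le C,\qquad\sum_k\gamma_k\le C. \tag{9}$$

*In particular, $\|g_k\|\le\epsilon$ is reached in $O(\epsilon^{-2})$ iterations.*

**Proof.** We have $\phi(\alpha)\le-\nu_k\alpha+\frac L2\|d_k\|^2\alpha^2$. So every step below $2(1-\mu_2)\nu_k/(L\|d_k\|^2)$ is short, and by Lemma 2.1 this threshold is at least $c\chi_k^{-2}$. No trial step is smaller than both $s$ and $\eta_1$ times the threshold. This proves the first assertion.

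Summing (2) and using Lemma 2.1 gives the first bound in (9). Hence $\sum_k\|g_k\|^4/\gamma_k\le C$. Over any finite initial range of indices, the Cauchy–Schwarz inequality yields

$$\sum\gamma_k\le m\sum\|g_k\|^2\le m\Big(C\sum\gamma_k\Big)^{1/2},$$

which gives the second bound. □

**Lemma 4.3.** *Under (H2) there is a constant $C_1$ such that, at iteration $k$, every short index $i$ and long index $j$ satisfy $|t_i-t_j|\ge\|g_k\|/(C_1\chi_k)$.*

**Proof.** By (H2), $\|\nabla f(z)\|\le\sqrt{2L\Delta}$ whenever $f(z)\le f(x_0)$. Put $\sigma=\nu_k/\|d_k\|$, so that

$$(1-\rho)\|g_k\|/\chi_k\le\sigma\le\sqrt{2L\Delta}.$$

Let $\alpha$ be short, let $\alpha'$ be long, and put $h=|\alpha'-\alpha|/\alpha$. Then

$$\nu_k\alpha(\mu_2-\mu_1-h)\le\phi(\alpha')-\phi(\alpha)\le\sqrt{2L\Delta}\,\|d_k\|h\alpha+\tfrac L2\|d_k\|^2h^2\alpha^2 .$$

Divide by $\nu_k\alpha$ and use $\alpha\le\Delta/(\mu_2\nu_k)$ to obtain

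$$\mu_2-\mu_1\le2\sqrt{2L\Delta}\,\frac h\sigma+\frac{L\Delta}{2\mu_2}\Big(\frac h\sigma\Big)^2 .$$

Thus $h\ge c\sigma$. Since $\sigma$ is bounded, $|\log(\alpha'/\alpha)|\ge\log(1+h)\ge c\sigma$. □

**Theorem 4.1.** *If $\omega$ is irrational, there are constants $c_1,C$ such that $W(\epsilon)\le C\,B(c_1\epsilon)$ for all small $\epsilon$.*

**Proof.** Put $\epsilon_1=c_1\epsilon$. For an iteration with $\|g_k\|>\epsilon$, let

$$y_k=\max\{C_1\chi_k/\|g_k\|,\ 1/\epsilon_1\}.$$

We have $\chi_k=1$ if $m=1$, and $\chi_k\le\sqrt{2L\Delta}/\epsilon$ in general. A small fixed $c_1$ therefore ensures $y_k\in Y(\epsilon_1)$. Also $y_k\le C\chi_k/\epsilon$.

By Lemmas 4.1 and 4.3, the search makes at most $(2w_k+5)y_k+\Psi(y_k)$ trial steps, where $w_k$ is the value of $w$ for this search. Lemma 4.2 gives

$$w_k\le C\big(1+\log\chi_k+\max\{0,\log\alpha_k\}\big)\le C(\chi_k+\sqrt{\alpha_k}).$$

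Consequently,

$$(2w_k+5)y_k\le C\epsilon^{-1}(\chi_k^2+\alpha_k)\le C\epsilon^{-3}\big(\gamma_k+\alpha_k\|g_k\|^2\big).$$

By (7),

$$\Psi(y_k)\le B(\epsilon_1)\epsilon_1^4y_k^2\le CB(\epsilon_1)\gamma_k .$$

Sum over $k$, using (9) and $B(\epsilon_1)\ge\epsilon_1^{-3}$. □

## 5. A matching lower bound

The expensive search in Theorem 3.2 ends with a large decrease of $f$, so it cannot be repeated often. We now build searches that spend most of their time at very large steps but return a bounded one.

As in [6,13], we prescribe the data seen by the algorithm and then interpolate. Orthogonal gradients, together with an interpolant that is bounded below, are also used by Drori and Shamir [13].

**Lemma 5.1.** *Attach an affine function $P_x$ to each point $x$ of a finite set $E\subset\mathbb R^n$, and put $v_x=P_x(x)$ and $G_x=\nabla P_x$. Suppose that, for some $M>0$,*

$$|v_x-v_{x'}|\le M\|x-x'\|^2,\qquad\|G_x\|\le M\|x-x'\| \tag{10}$$

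*whenever $P_x\ne P_{x'}$. Then there is a function $f$ with $9M$-Lipschitz gradient such that $f(x)=v_x$ and $\nabla f(x)=G_x$ on $E$, and*

$$\inf f\ge v_*:=\min_{x\in E}\big(v_x-\|G_x\|^2/(18M)\big).$$

**Proof.** We use the extension theorem of Azagra, Le Gruyer and Mudarra [12, Theorem 3.4]. It states that if

$$v_{x'}\le v_x+\tfrac12(G_x+G_{x'})^T(x'-x)+\tfrac\Lambda4\|x-x'\|^2-\tfrac1{4\Lambda}\|G_x-G_{x'}\|^2$$

for all $x,x'\in E$, then

$$f=\operatorname{conv}\big(\psi+\tfrac\Lambda2\|\cdot\|^2\big)-\tfrac\Lambda2\|\cdot\|^2,\qquad\psi(z)=\min_{x\in E}\big\{P_x(z)+\tfrac\Lambda2\|z-x\|^2\big\},$$

interpolates the data and has $\Lambda$-Lipschitz gradient. Here conv denotes the convex envelope.

Take $\Lambda=9M$. The hypothesis is immediate if $P_x=P_{x'}$. Otherwise it follows from (10), because $2+\frac19\le\frac94$. Finally, $\psi\ge v_*$ and $v_*+\frac\Lambda2\|\cdot\|^2$ is convex, so $f\ge v_*$. □

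**Lemma 5.2.** *Let $\tau<\infty$. There are $c_0,C_0>0$, depending only on $\eta_1,\eta_2$, with the following property. Let $H\ge C_0$, and let $q,q'$ be as in (4) with $q\ge C_0(\log H)^\tau$. Then there are an index $N\ge q'/4-1$ and a sequence $\xi_0=1,\xi_1,\dots$ whose ratios $\xi_{i+1}/\xi_i\in\{\eta_2^{-1},\eta_1\}$ depend only on $i\bmod q$.*

*Group $\xi_0,\dots,\xi_N$ into classes by $i\bmod q$. Call a class expanding or contracting according to its ratio, and call the class of $\xi_N$ final. Then:*

*(i) $\sqrt{\eta_2}\le\xi_i\le C_0H$ for $i\le N$, $\xi_N\le C_0$, and terms of one class differ by a factor of at most 2.*

*(ii) The final class is either expanding and strictly increasing, or contracting and strictly decreasing.*

*(iii) If $\xi\le\xi'$ belong to different classes, then $(\xi'-\xi)^2\ge c_0\xi'\min\{1,H/q^2\}$. If one of these classes is final, then also $\xi'-\xi\ge c_0$.*

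**Proof.** We take $C_0$ large. The constants $c,C$ in this proof depend only on $\eta_1,\eta_2$, and not on $C_0$. Put $h=\ell^{-1}\log H\ge2$. Let $i_1,i_2$ be the least integers with $i_1\omega\ge h$ and $\zeta+i_2(1-\omega)\ge h$. Then $i_1+i_2\le Ch\le q$. Define $t_0,\dots,t_q$ in three parts:

- the ascent, $t_i=i\omega$ for $0\le i\le i_1$;
- the middle, $t_i\in[h,h+1)$ with $t_i\equiv i\omega\pmod 1$, for $i_1\le i\le q-i_2$;
- the descent, $t_{q-j}=\zeta+j(1-\omega)$ for $0\le j\le i_2$.

The definitions agree at the junctions, and every increment is $\omega$ or $\omega-1$. Extend the sequence by $t_{i+q}=t_i+\zeta$, and put $\xi_i=e^{\ell t_i}$.

Let $J=\lfloor1/(4q|\zeta|)\rfloor+1$. Set $N=Jq$ if $\zeta>0$, and $N=Jq-1$ if $\zeta<0$. Then $N+1\ge Jq>q'/4$, and (ii) holds.

Call $t_0,\dots,t_{q-1}$ the representatives of the classes. Each $t_i$ with $i\le N$ is displaced from its representative by at most $1/(4q)$, in the direction of $\zeta$. The only exception is $t_N$ when $\zeta>0$, whose displacement is at most $2/q$. All representatives lie in $[0,h+1)$, and that of the final class is less than 1. This proves (i).

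For (iii), let $t\le t'$ correspond to $\xi\le\xi'$, and let $u$ be the smaller of their representatives. Note that $\xi'-\xi\ge c\xi'\min\{1,t'-t\}$.

Suppose first that $u\ge h-1$, so that neither class is final. By (4) the representatives differ by more than $1/(2q)$. Hence $t'-t\ge1/(4q)$. Since $\xi'\ge cH$, we get $(\xi'-\xi)^2\ge c\xi'H/q^2$.

Suppose next that $u<h-1$. If the representatives differ by less than $\min\{\omega,1-\omega\}$, then one is an ascent term $i\omega$ and the other is a descent term $\zeta+j(1-\omega)$, with $1\le i+j\le C(1+u)$. Their distance is then at least $\langle(i+j)\omega\rangle-|\zeta|$. So, whether or not they are this close, (6) gives

$$t'-t\ge c(1+u)^{-\tau}-5/q\ge\tfrac c2(1+u)^{-\tau}.$$

The last inequality uses $1+u\le h$ and $q\ge C_0(\log H)^\tau$. Since $\xi'\ge ce^{\ell u}\ge c(1+u)^{2\tau}$, we obtain $(\xi'-\xi)^2\ge c\xi'\ge c\sqrt{\eta_2}$. This case includes every pair involving the final class. □

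**Theorem 5.1.** *If $\omega$ is irrational and $\tau<\infty$, there is a constant $C_2$ such that $W(\epsilon)\ge\frac14B(C_2\epsilon)$ for all small $\epsilon$.*

**Proof.** Let $S=s\eta_2^{-i_0}$ and $\epsilon_2=C_2\epsilon$. The integer $i_0\ge0$ and then $C_2$ are chosen at the end. In this proof $c,C$ depend only on $\eta_1,\eta_2,\rho,m$.

Fix $y\in Y(\epsilon_2)$, and take consecutive denominators $q\le y<q'$. Put

$$a=2\epsilon,\qquad G=ay\epsilon_2,\qquad H=\epsilon_2^{-2},\qquad\kappa=\lceil\epsilon_2^{-4}y^{-2}\rceil,\qquad K=\kappa m+1 .$$

Then $G\ge a$, with equality if $m=1$. Moreover,

$$G^2\min\{1,H/q^2\}\ge a^2,\qquad KG^2+a^2H\le C/C_2^2 . \tag{11}$$

By (6), $q\ge c\epsilon_2^{-1/\tau}$. Lemma 5.2 therefore applies for small $\epsilon$, uniformly in $y$.

*Gradients and directions.* Call $k$ *hard* if $k\in\{m,2m,\dots,\kappa m\}$, and *easy* otherwise. Let $u_0,\dots,u_K$ be the standard basis of $\mathbb R^{K+1}$. Prescribe $g_k=-a_ku_k$, where $a_k=a$ for hard $k$ and $a_k=G$ for easy $k$. The directions of Algorithm A are then $d_k=a_ku_k$ if $k<m$ or $m=1$, and otherwise

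$$d_k=(1-\rho)a_ku_k+\frac\rho{m-1}\sum_{i=1}^{m-1}a_{k-i}u_{k-i}.$$

All their coordinates are nonnegative. If $k$ is hard, coordinate $k-m+1$ is at least $cG$ in $d_k$ and vanishes in every later direction. We also have

$$cG\le\|d_k\|\le G,\qquad0<\nu_k\le a_k^2,\qquad g_{k+1}^Td_k=0.$$

*Iterates and values.* Start from $x_0=0$ and $f_0=0$. For $k<K$, take $\alpha_k=S$ if $k$ is easy and $\alpha_k=S\xi_N$ if $k$ is hard. Thus $cS\le\alpha_k\le CS$. Define

$$x_{k+1}=x_k+\alpha_kd_k,\qquad f_{k+1}=f_k-\mu\nu_k\alpha_k .$$

Here $\mu=\mu_1$ if $k$ is hard and the final class is contracting, and $\mu=\mu_2$ otherwise. Put $P_k(x)=f_k+g_k^T(x-x_k)$. Observe that $P_{k+1}$ is constant on the ray $\{x_k+\alpha d_k\}$.

On this ray we attach the following affine functions.

1. At the *preliminary* steps $\alpha=0$ and $\alpha=s\eta_2^{-i}$, $0\le i<i_0$, attach $P_k$.
2. If $k$ is easy, attach $P_{k+1}$ at $\alpha=S$, and call this step final.
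3. If $k$ is hard, use the steps $S\xi_0,\dots,S\xi_N$. On the final class attach $P_{k+1}$. On every other contracting class attach the constant $f_k$. On every other expanding class attach the constant $f_k-\nu_k\bar\alpha$, where $\bar\alpha$ is the largest step in that class.

The positive preliminary steps are short, and $\alpha_k$ is acceptable. Outside the final class, expanding steps are short and contracting steps are long. By Lemma 5.2(ii) and the choice of $\mu$, the same holds for the earlier members of the final class.

On any interpolant of these data, Algorithm A therefore generates $x_0,\dots,x_K$. It makes at least $q'/4$ trial steps in each hard iteration, and all these iterates have $\|g_k\|>\epsilon$. By Lemma 5.2(i), the value $v$ prescribed at $x_k+\alpha d_k$ satisfies

$$f_k-2\nu_k\alpha\le v\le f_k . \tag{12}$$

We next verify (10) with $M=C/S$. Let $x,x'$ carry different affine functions, with values $v,v'$.

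*Points on the same ray.* Let their steps be $\alpha<\alpha'$.

If $\alpha$ is preliminary, then $\alpha\le\eta_2S$ and $\alpha'\ge\sqrt{\eta_2}S$. Hence $\|x-x'\|\ge cG\alpha'\ge cGS$, while $|v-v'|\le2G^2\alpha'$. This gives (10).

Otherwise the ray is hard and the steps belong to different classes. Lemma 5.2(iii), (11) and (12) give

$$\|x-x'\|^2\ge ca^2S\alpha',\qquad|v-v'|\le2a^2\alpha'.$$

Both prescribed gradients vanish unless one class is final, and then $\|x-x'\|\ge cGS$. Again (10) holds.

*Points on different rays.* Let $x=x_j+\alpha d_j$ and $x'=x_k+\alpha'd_k$, with $j<k$. Then

$$x'-x=(\alpha_j-\alpha)d_j+z,\qquad z=\sum_{j<i<k}\alpha_id_i+\alpha'd_k .$$

We claim that

$$\|x-x'\|^2\ge cG^2T,\qquad T=(\alpha_j-\alpha)^2+S^2(k-j-1)+\alpha'^2 . \tag{13}$$

Nonnegativity of the coordinates gives $\|z\|^2\ge cG^2(S^2(k-j-1)+\alpha'^2)$. It also gives (13) when $\alpha\le\alpha_j$. If $\alpha>\alpha_j$, then $j$ is hard, and coordinate $j-m+1$ shows that $\|x-x'\|\ge cG|\alpha_j-\alpha|$. The triangle inequality then gives $\|z\|\le C\|x-x'\|$, and (13) follows.

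We have $T\ge cS^2$ unless $k=j+1$, the step $\alpha$ is final, and $\alpha'$ is preliminary. In that exceptional case both points carry $P_k$, contrary to our assumption. Thus $\|x-x'\|\ge cGS$. By (12) and $\alpha\le|\alpha_j-\alpha|+CS$,

$$|v-v'|\le CG^2\big(\alpha+\alpha'+S(k-j)\big)\le CG^2T/S .$$

Together with (13), this proves (10). The distance bounds also show that no point receives two different functions.

*Choice of constants.* Take $i_0$ so large that $9M\le L$. By Lemma 5.1, (11) and (12), there is an interpolant with $L$-Lipschitz gradient and

$$f(x_0)-\inf f\le CS(KG^2+a^2H)\le CS/C_2^2 .$$

For large $C_2$ it satisfies (H2). Hence

$$W(\epsilon)\ge\kappa q'/4\ge\tfrac14\epsilon_2^{-4}\Psi(y)/y^2.$$

Taking the supremum over $y$ finishes the proof. □

**Theorem 5.2.** *Let $\log\eta_1/\log\eta_2$ be irrational, with irrationality exponent $\tau\in[2,\infty]$. For all values of $L,\Delta$ and the remaining parameters,*

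$$\limsup_{\epsilon\to0}\frac{\log W(\epsilon)}{\log(1/\epsilon)}=\begin{cases}\tau+1,&m=1,\\ \max\{\tau+1,\,2\tau-2\},&m\ge2.\end{cases}$$

*Moreover, $W(\epsilon)=O(\epsilon^{-3})$ if and only if $\omega$ has bounded partial quotients. In that case $W(\epsilon)=\Theta(\epsilon^{-3})$.*

**Proof.** If $\tau=\infty$, Theorem 3.2(b) and (5) show that the upper limit is infinite. The partial quotients are then unbounded, so both assertions hold.

Let $\tau<\infty$. By Theorems 4.1 and 5.1 we may replace $W$ by $B$. For each $\theta>0$, (5) gives $\Psi(y)/y^2\le y^{\tau-3+\theta}$ for large $y$. This power is maximized at an endpoint of $Y(\epsilon)$. As $\theta\to0$, the endpoint $\epsilon^{-1}$ gives the exponent $\tau+1$, and $\epsilon^{-2}$ gives $2\tau-2$.

For the reverse inequalities, take a sequence $y_j$ realizing the upper limit in (5). Use $\epsilon=y_j^{-1}$ and, if $m\ge2$, also $\epsilon=y_j^{-1/2}$.

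Finally, $B(\epsilon)\ge\epsilon^{-3}$ always holds, and $B(\epsilon)=O(\epsilon^{-3})$ is equivalent to $\Psi(y)=O(y)$. The latter says that the partial quotients are bounded. □

Since $\tau=2$ for almost every real number, the exponent is 3 for almost every pair $(\eta_1,\eta_2)$. Every value in $[3,\infty]$ occurs for some pair.

## 6. Numerical examples

We apply the theorems to the parameters of [1], where $\mu_1=0.38$ and $\mu_2=0.75$.

**Example 1.** For $f(x)=x^2/2$ and $d=-g$, the Goldstein steps form the interval $[0.5,1.24]$. Let $s=0.4$. With $\eta_1=\eta_2=0.25$, the trial steps are $0.4,\,1.6,\,0.4,\dots$, and the loop never stops. With $\eta_1=0.75$ and $\eta_2=0.25$, they are $0.4,\,1.6,\,1.2$, and the last is accepted.

**Example 2.** For $\eta_1=0.75$ and $\eta_2=0.25$ we have $1/\omega=2-\frac12\log_23$. The termination claim of [1] is therefore correct for these values, because no positive power of 3 is a power of 2. Here

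$$\omega=[0;1,4,1,4,1,1,11,1,46,\dots].$$

Table 1 lists what Theorem 3.2(b) gives for a single search on a convex function (8).

**Table 1.** Lower bounds for one search.

| $q$ | $q'$ | $b$ (rounded) | Rejected steps, at least |
|---|---|---|---|
| 6 | 29 | 0.15 | 15 |
| 64 | 739 | 0.013 | 370 |
| 803 | 37677 | 0.0010 | 18839 |

For these parameters $\tau$ is the irrationality exponent of $\log_23$. The estimate of Wu and Wang [14] gives $|n_0+n_1\log2+n_2\log3|\ge Q^{-4.12}$ for integers $n_0,n_1,n_2$ with $Q=\max\{|n_1|,|n_2|\}$ large. Hence $\tau\le5.12$, and the complexity exponent of the method lies in $[3,\,8.24]$. It equals 3 if and only if $\log_23$ has irrationality exponent 2.

**Example 3.** The number $\log2.1/\log2$ is irrational. By Theorem 3.1, the Wolfe and strong Wolfe loops with multipliers $0.5$ and $2.1$ always stop under (H1), when run in exact arithmetic and without caps.

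## 7. Conclusions

The bracket-free search of [1] stops on all $C^1$ functions bounded below exactly when its two factors are multiplicatively independent. With Lipschitz gradients and the Goldstein rule, the method then needs $O(\epsilon^{-2})$ iterations. Its worst-case evaluation exponent, however, is $\tau+1$ without memory and $\max\{\tau+1,2\tau-2\}$ with memory. No choice of fixed factors recovers the exponent 2.

Two questions remain open. The construction in Theorem 5.1 lets the dimension grow as $\epsilon\to0$, and we have not determined the exponent in fixed dimension. For the Wolfe rules we have characterized termination but have not determined the complexity.
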